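# Private Geometric Median with One Gradient Step per Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghifam, Steinke, and Ullman showed that the geometric median of $n$ points in a ball of radius $R$ can be approximated privately and efficiently, with an error governed by the radius of the bulk of the data rather than by $R$. Their proof estimates this radius from pairwise distances using the sparse vector technique, and then runs private gradient descent once for every scale. We give a shorter proof that needs neither step. Our warm-up takes one noisy gradient step and one noisy count per scale, and its geometry reduces to a single consequence of the triangle inequality. We recover the full guarantee of their main theorem under zero-concentrated differential privacy, with slightly better error and sample complexity.

## 1 Introduction

Differentially private gradient descent (DP-GD) minimizes a convex loss by adding Gaussian noise to each gradient. Its error is proportional to the radius of the feasible set [BST14], so it performs poorly when little is known about the location of the minimizer. The *geometric median* (GM) is a basic problem for which this dependence can be avoided. For a dataset $\mathbf X^{(n)}=(x_1,\dots,x_n)$ of points in $\mathbb R^d$ of norm at most $R$, a geometric median is a point

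$$
\theta^\star\in\arg\min_{\theta\in\mathbb R^d}F(\theta),\qquad F(\theta)\triangleq\sum_{i\in[n]}\|\theta-x_i\|.
$$

**The Known Guarantee.** The main theorem of Haghifam, Steinke, and Ullman [HSU24, Theorem 3.1] provides a polynomial-time algorithm satisfying $\rho$-zero-concentrated differential privacy ($\rho$-zCDP). It takes a discretization parameter $0<r<R$ and a failure parameter $\beta$. Write $L=\log\lceil R/r\rceil$. If

$$
n\ge\Omega\left(\max\left\{\sqrt{\frac{dL\log(L/\beta)}{\rho}},\ \frac{\log(\lceil R/r\rceil/\beta)}{\sqrt\rho}\right\}\right),\tag{1}
$$

then with probability at least $1-2\beta$ the output satisfies

$$
F(\hat\theta)\le F(\theta^\star)+O\left(\sqrt{\frac{d\log(1/\beta)}{\rho}}\right)\left(\frac{F(\theta^\star)}{n}+r\right).\tag{2}
$$

The term $r$ disappears if every ball of radius $r$ centered at a datapoint contains fewer than $3n/4$ datapoints.

The difficulty lies in the *warm-up*, which must find a ball that contains $\theta^\star$ and is not much larger than the bulk of the data. Standard DP-GD on that ball then gives (2). Both [HSU24] and the follow-up [KLTY25] first estimate the radius and then look for a center. Estimating a radius with no center in hand leads both papers to a statistic of pairwise distances, which needs its own privacy and accuracy analysis. We ask: *can gradient descent find the ball without being told its radius?* We show that it can.

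| | [HSU24] | [KLTY25] | This paper |
|---|---|---|---|
| **Radius** | Sparse vector on pairwise distances | Sparse vector on subsampled pairwise distances | One noisy count per scale |
| **Center** | One run of DP-GD per scale | Weighted FriendlyCore | One gradient step per scale |
| **Privacy** | zCDP | Approximate DP | zCDP |
| **Time** | Quadratic in $n$ | $\widetilde O(nd)$ | $O(ndL)$ |

*Table 1: The three warm-up procedures.*

### 1.1 Contributions

We give a short, self-contained proof of the guarantee above, using a simpler algorithm. Following [HSU24], we measure the bulk of the data by its quantile radius.

**Definition 1.1 (Quantile Radius).** For $\gamma\in(0,1]$, let $\Delta_{\gamma n}(\theta)$ be the smallest $s\ge0$ such that at least $\gamma n$ datapoints lie within distance $s$ of $\theta$. We abbreviate $\Delta\triangleq\Delta_{3n/4}(\theta^\star)$.

**Checking a Ball Instead of Estimating a Radius.** We run noisy gradient descent with step sizes that decay geometrically from about $R$ to about $r$, on a schedule fixed in advance. The iterates approach $\theta^\star$ until the step size reaches the unknown scale $\Delta$, and we never analyze the later steps. Around each iterate we draw a ball whose radius is proportional to the step size. We keep the smallest ball that, according to a noisy count, holds most of the data.

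**One Geometric Lemma.** Two facts are needed: a gradient step makes progress toward $\theta^\star$, and any ball holding most of the data is close to $\theta^\star$. Both follow from Lemma 2.1, which says that a gradient step from a distant point moves toward *every* ball holding a majority of the data. The second fact follows because a step from $\theta^\star$ does not move at all.

This argument takes the place of Lemmas 2.2, 2.3, 2.6 and C.6 and Theorems 2.4 and 2.7 of [HSU24], along with the sparse vector technique. It also gives slightly better bounds (Theorem 3.1). The product $d\log(1/\beta)$ in (2) becomes a sum, and (1) relaxes to $n\gtrsim\sqrt{L(d+\log(L/\beta))/\rho}$. The only outside results we use are the standard facts stated in Appendix A.

### 1.2 Related Work

From [HSU24] we keep the division into warm-up and fine-tuning, the use of geometrically decaying step sizes, and the fine-tuning algorithm, which is the DP-GD method of [BST14]. Kumar, Liu, Tian, and Yang [KLTY25] speed up each stage of [HSU24] and obtain nearly linear running time under approximate DP.

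The procedure closest to our warm-up is due to Mahpud and Sheffet [MS22, Appendix A]. To approximate the minimum enclosing ball, they repeatedly halve a ball using one noisy average and one noisy count, deleting the points that fall outside. We borrow this pattern of one update and one count per scale. Our update is a gradient step for the GM loss. It deletes no points, and it tolerates a constant fraction of outliers. Related iterations for private mean estimation appear in [BDKU20, Ram26].

Subgradient methods with geometric step sizes go back to Shor and Goffin; see [Gof77], and [DDC19] for stochastic versions. Asi, Levy, and Duchi [ALD21] also run a private shrinking schedule past an unknown critical scale, although they go on to bound the effect of the later stages. Corollary 2.2 is the well-known robustness of the geometric median; see [Min15] and [CLMPS16, Lemma 24] for versions with better constants.

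### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_d(y,s)$ for the closed ball of radius $s$ around $y$, and $\Pi_\Theta$ for Euclidean projection onto $\Theta$. Logarithms are natural unless a base is shown. Datapoints are counted with multiplicity, and $\theta^\star$ is any fixed minimizer of $F$. Define

$$
f\triangleq\frac Fn,\qquad
\nabla f(\theta)\triangleq\frac1n\sum_{i:\,x_i\ne\theta}\frac{\theta-x_i}{\|\theta-x_i\|},\qquad
p(y,s)\triangleq\frac{|\{i\in[n]:x_i\in\mathcal B_d(y,s)\}|}{n}.
$$

The vector $\nabla f(\theta)$ has norm at most $1$ and belongs to the subdifferential $\partial f(\theta)$.

## 2 Private Localization

We first describe the effect of one noiseless gradient step, and then build the warm-up from it. The proofs are in Appendix B.

### 2.1 A Single Gradient Step

A gradient step with step size $D/2$ is the average of $n$ moves, each going a distance $D/2$ straight toward one datapoint. If that datapoint is within distance $D$, the move ends within $D/2$ of it, even when it overshoots. Averaging gives the following bound.

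**Lemma 2.1.** *Let $\theta,y\in\mathbb R^d$, $s\ge0$, and $D\ge\|\theta-y\|$. For every $g\in\partial f(\theta)$,*

$$
\left\|\theta-\tfrac D2\,g-y\right\|\le\left(\tfrac32-p(y,s)\right)D+2s.
$$

Since $0\in\partial f(\theta^\star)$, we may take $\theta=\theta^\star$, $g=0$, and $D=\|\theta^\star-y\|$. Rearranging gives the next statement.

**Corollary 2.2.** *For every $y\in\mathbb R^d$ and $s\ge0$, we have $\left(p(y,s)-\tfrac12\right)\|\theta^\star-y\|\le2s$.*

### 2.2 The Warm-up Algorithm

> **Algorithm 1:** $\mathtt{StepAndCount}_n$
>
> 1. Inputs: dataset $\mathbf X^{(n)}\in\mathcal B_d(0,R)^n$, privacy parameter $\rho$, discretization parameter $r$.
> 2. Set $k=\lceil\log_{8/7}(4R/r)\rceil$, $\ \sigma_{\rm wu}^2=5k/(\rho n^2)$, $\ \theta_0=0$, and $D_t=4R\,(7/8)^t$ for $0\le t\le k$.
> 3. For $t=1,\dots,k$, draw fresh $\xi_t\sim\mathcal N(0,\sigma_{\rm wu}^2I_d)$ and $\zeta_t\sim\mathcal N(0,\sigma_{\rm wu}^2)$, and set
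> $$\theta_t=\theta_{t-1}-\tfrac12D_{t-1}\big(\nabla f(\theta_{t-1})+\xi_t\big),\qquad \hat p_t=p(\theta_t,2D_t)+\zeta_t.$$
> 4. Let $\tau$ be the largest $t\in[k]$ with $\hat p_t\ge0.7$, or $\tau=0$ if there is none.
> 5. Output the center $c=\theta_\tau$ and the radius $D=27D_\tau$.

Corollary 2.2 shows that any ball passing the test in Line 4 is close to $\theta^\star$. Lemma 2.1 shows that a ball of radius $O(\Delta+r)$ passes.

**Theorem 2.3.** *Let $0<r<R$, $\rho>0$, and $\beta\in(0,1]$. For every $n$, Algorithm 1 satisfies $(\rho/2)$-zCDP. If*

$$
\rho n^2\ge6000\,k\,\big(d+\log(4k/\beta)\big),\qquad\text{where }k=\lceil\log_{8/7}(4R/r)\rceil,\tag{3}
$$

*then with probability at least $1-\beta/2$,*

$$
\theta^\star\in\mathcal B_d(c,D)\qquad\text{and}\qquad D\le27\max\{20\Delta,r\}.
$$

## 3 Private Fine-tuning

The other half of the privacy budget goes to DP-GD on the ball returned by the warm-up.

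> **Algorithm 2:** $\mathtt{PrivateGM}_n$
>
> 1. Inputs: as in Algorithm 1.
> 2. Let $(c,D)=\mathtt{StepAndCount}_n(\mathbf X^{(n)},\rho,r)$ and $\Theta=\mathcal B_d(c,D)$.
> 3. Set $T=\lceil\rho n^2/d\rceil$, $\ \sigma_{\rm ft}^2=4T/(\rho n^2)$, $\ \eta=D/\sqrt T$, and $w_1=c$.
> 4. For $t=1,\dots,T$, draw fresh $\nu_t\sim\mathcal N(0,\sigma_{\rm ft}^2I_d)$ and set
> $$w_{t+1}=\Pi_\Theta\big(w_t-\eta(\nabla f(w_t)+\nu_t)\big).$$
> 5. Output $\hat\theta=\frac1T\sum_{t=1}^Tw_t$.

We can now state the main theorem, which is proved in Appendix C.

**Theorem 3.1.** *Let $0<r<R$, $\rho>0$, and $\beta\in(0,1]$. For every $n$, Algorithm 2 satisfies $\rho$-zCDP and uses $O(ndk+\rho n^3)$ arithmetic operations and Gaussian samples. Assume (3), and set*

$$
\alpha\triangleq864\sqrt{\frac{d+\log(4/\beta)}{\rho}}.
$$

*Then for every $\mathbf X^{(n)}\in\mathcal B_d(0,R)^n$, with probability at least $1-\beta$, all of the following hold:*

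1. $F(\hat\theta)-F(\theta^\star)\le\alpha\max\{20\Delta,r\}$.
2. $F(\hat\theta)\le(1+80\alpha/n)F(\theta^\star)+\alpha r$.
3. *If $\max_{i\in[n]}p(x_i,r)<3/4$, then* $F(\hat\theta)\le(1+80\alpha/n)F(\theta^\star)$.

**Remark 3.2.** Theorem 3.1 implies the full guarantee of [HSU24, Theorem 3.1]. That guarantee is vacuous for $\beta\ge1/2$, so suppose $\beta<1/2$. Since $L\ge\log2$, we have $k=O(L)$, and both $\log(1/\beta)$ and $\log(L/\beta)$ exceed a positive absolute constant. Hence

$$
k\big(d+\log(4k/\beta)\big)=O\big(dL\log(L/\beta)\big),\qquad d+\log(4/\beta)=O\big(d\log(1/\beta)\big).
$$

So the first term of (1) already implies (3), and Items 2 and 3 give (2) with and without the term $r$. Item 1 also gives their additive bound in terms of $\Delta_{4n/5}(\theta^\star)$, because $\Delta\le\Delta_{4n/5}(\theta^\star)$. Both algorithms take $\Theta(\rho n^2/d)$ gradient steps during fine-tuning.

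## 4 Conclusion and Limitations

Noisy gradients and noisy counts suffice to compute a private geometric median whose error scales with the quantile radius. The simplification comes from changing the warm-up, so we establish the guarantee of [HSU24] for Algorithm 2 rather than for their pseudocode. We have not optimized constants, and our fine-tuning stage does not match the running time of [KLTY25]. We also do not revisit the cutting-plane variant, the pure-DP algorithm, or the lower bound of [HSU24].

## A Preliminaries

### A.1 Subgradients of the Geometric Loss

The subdifferential of a sum of finite convex functions is the sum of their subdifferentials [Roc70, Theorem 23.8]. Therefore $g\in\partial f(\theta)$ if and only if

$$
g=\frac1n\sum_{i\in[n]}u_i\quad\text{for vectors with}\quad\|u_i\|\le1\quad\text{and}\quad\theta-x_i=\|\theta-x_i\|\,u_i.\tag{4}
$$

### A.2 Concentrated DP

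Two datasets are neighbors if they differ by replacing one point. An algorithm is $\rho$-zCDP if, for all neighbors and all $a>1$, the Rényi divergence of order $a$ between its two output distributions is at most $\rho a$. We use two facts from [BS16].

- If a vector-valued query changes by at most $S$ in Euclidean norm between neighbors, then releasing it with added noise $\mathcal N(0,\sigma^2I)$ is $\frac{S^2}{2\sigma^2}$-zCDP.
- The zCDP parameters add under adaptive composition and are preserved by post-processing.

For fixed $\theta$ and $s$, we may take $S=2/n$ for the query $\nabla f(\theta)$ and $S=1/n$ for the query $p(\theta,s)$.

### A.3 Gaussian Tails

For $Z\sim\mathcal N(0,\sigma^2I_m)$ and $u>0$, the probability that $\|Z\|^2\ge\sigma^2(m+2\sqrt{mu}+2u)$ is at most $e^{-u}$ [LM00, Lemma 1]. In particular,

$$
\mathbb P\big(\|Z\|^2>3\sigma^2(m+u)\big)\le e^{-u}.\tag{5}
$$

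## B Proofs for Section 2

**Proof of Lemma 2.1.** Write $g$ as in (4). Then $\theta-\frac D2g$ is the average of the points $z_i=\theta-\frac D2u_i$, each of which satisfies $\|z_i-y\|\le\frac32D$.

If $x_i\in\mathcal B_d(y,s)$, then $0\le\|\theta-x_i\|\le D+s$. So the vector $z_i-x_i=\big(\|\theta-x_i\|-\frac D2\big)u_i$ has norm at most $\frac D2+s$, and therefore $\|z_i-y\|\le\frac D2+2s$. Averaging over $i$, with $p=p(y,s)$, gives

$$
\left\|\theta-\tfrac D2g-y\right\|\le p\left(\tfrac D2+2s\right)+(1-p)\tfrac32D\le\left(\tfrac32-p\right)D+2s.\qquad\blacksquare
$$

**Proof of Theorem 2.3.** The algorithm accesses the data only through $k$ noisy gradients and $k$ noisy counts. Its zCDP parameter is therefore $k(4+1)/(2n^2\sigma_{\rm wu}^2)=\rho/2$.

For utility, let $u=\log(4k/\beta)$. Condition (3) gives $3\sigma_{\rm wu}^2(d+u)\le1/400$. By (5) and a union bound over the $2k$ noise terms, with probability at least $1-\beta/2$,

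$$
\|\xi_t\|\le\tfrac1{20}\quad\text{and}\quad|\zeta_t|\le\tfrac1{20}\qquad\text{for all }t\in[k].
$$

Assume this event. The rest of the argument is deterministic.

*The ball contains $\theta^\star$.* We have $p(\theta_\tau,2D_\tau)\ge0.65$. For $\tau\ge1$ this follows from $\hat p_\tau\ge0.7$, and for $\tau=0$ the ball contains all the data. Corollary 2.2 gives $0.15\,\|\theta^\star-\theta_\tau\|\le4D_\tau$, so $\|\theta^\star-\theta_\tau\|\le27D_\tau$.

*The ball is small.* Let $j$ be the first index with $D_j\le\max\{20\Delta,r\}$. It exists because $D_k\le r$. It suffices to show $\tau\ge j$, so we may assume $j\ge1$.

We claim that $\|\theta_t-\theta^\star\|\le D_t$ for $0\le t\le j$. For $t=0$ this is Corollary 2.2 with $y=0$ and $s=R$. Suppose the claim holds for some $t<j$. Then $\Delta\le D_t/20$, and Lemma 2.1 with $y=\theta^\star$ and $s=\Delta$ gives

$$
\|\theta_{t+1}-\theta^\star\|\le\tfrac34D_t+2\Delta+\tfrac12D_t\|\xi_{t+1}\|\le\left(\tfrac34+\tfrac1{10}+\tfrac1{40}\right)D_t=D_{t+1}.
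$$

This proves the claim. Since also $\Delta\le D_{j-1}/20\le D_j$, the ball $\mathcal B_d(\theta_j,2D_j)$ contains $\mathcal B_d(\theta^\star,\Delta)$. Thus $\hat p_j\ge\frac34-\frac1{20}=0.7$, and $\tau\ge j$. $\blacksquare$

## C Proof for Section 3

**Proof of Theorem 3.1.** The $T$ noisy gradients of the fine-tuning stage have total zCDP parameter $4T/(2n^2\sigma_{\rm ft}^2)=\rho/2$. Composing with Theorem 2.3 gives $\rho$-zCDP. Each of the $k+T$ iterations takes $O(nd)$ operations, which gives the running time.

*Item 1.* This is the standard analysis of DP-GD. Condition on a warm-up output $(c,D)$ satisfying the conclusion of Theorem 2.3. Since $\theta^\star\in\Theta$, projection does not increase the distance to $\theta^\star$. Using $\|\nabla f(w_t)\|\le1$, we get

$$
\|w_{t+1}-\theta^\star\|^2\le\|w_t-\theta^\star\|^2-2\eta\langle\nabla f(w_t)+\nu_t,\,w_t-\theta^\star\rangle+2\eta^2\big(1+\|\nu_t\|^2\big).
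$$

By convexity, $f(\hat\theta)-f(\theta^\star)\le\frac1T\sum_t\langle\nabla f(w_t),w_t-\theta^\star\rangle$. Summing the display over $t$, and using $\|w_1-\theta^\star\|\le D$ and $\eta=D/\sqrt T$, we obtain

$$
f(\hat\theta)-f(\theta^\star)\le\frac D{\sqrt T}\left(\frac32+\frac1T\sum_{t=1}^T\|\nu_t\|^2\right)+\frac MT,\qquad M\triangleq\sum_{t=1}^T\langle\nu_t,\theta^\star-w_t\rangle.\tag{6}
$$

Let $u=\log(4/\beta)$. We have $dT\le\rho n^2+d$, and (3) implies $d+u\le\rho n^2$. By (5) in dimension $dT$, with probability at least $1-\beta/4$,

$$
\frac1T\sum_{t=1}^T\|\nu_t\|^2\le\frac{12(dT+u)}{\rho n^2}\le24.
$$

Given the past, each term of $M$ is a centered Gaussian with variance at most $4D^2\sigma_{\rm ft}^2$. Hence $\mathbb E\,e^{\lambda M}\le\exp(2\lambda^2D^2\sigma_{\rm ft}^2T)$ for every $\lambda$. By the Chernoff bound, with probability at least $1-\beta/4$,

$$
\frac MT\le2D\sigma_{\rm ft}\sqrt{\frac{2u}T}\le\frac{6D\sqrt u}{n\sqrt\rho}.
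$$

Substitute both bounds into (6), use $1/\sqrt T\le\sqrt d/(n\sqrt\rho)$, and multiply by $n$. This gives

$$
F(\hat\theta)-F(\theta^\star)\le\frac{D\,(26\sqrt d+6\sqrt u)}{\sqrt\rho}\le32D\sqrt{\frac{d+u}\rho}\le\alpha\max\{20\Delta,r\}.
$$

The total failure probability is at most $\beta/2+\beta/4+\beta/4=\beta$.

*Item 2.* By minimality of $\Delta$, at least $n/4$ datapoints are at distance at least $\Delta$ from $\theta^\star$. So $20\Delta\le80F(\theta^\star)/n$, and Item 2 follows from Item 1.

*Item 3.* Pick a datapoint $x_i\in\mathcal B_d(\theta^\star,\Delta)$. The ball $\mathcal B_d(x_i,2\Delta)$ contains $\mathcal B_d(\theta^\star,\Delta)$, so $p(x_i,2\Delta)\ge3/4>p(x_i,r)$. Hence $r<2\Delta$, and the maximum in Item 1 equals $20\Delta\le80F(\theta^\star)/n$. $\blacksquare$
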